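# An Alternating Proximal Method that Converges Uniformly to Strongly Regular Critical Points of Any Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $y\in\partial f(x)$ for a weakly convex function $f$ on a Hilbert space. When its subproblems are strongly convex, the proximal point method has only local minimizers as attracting points. We show that halving the steps and reversing every second one removes this restriction. The resulting method converges linearly, uniformly for small $y$ and nearby starting points, if and only if $\partial f$ is strongly metrically regular at the reference solution. The rate is explicit and independent of the dimension. No monotonicity, no second derivatives and no upper bound on the proximal parameter are needed. The same equivalence holds for Karush–Kuhn–Tucker systems whose data have Lipschitz derivatives. For affine variational inequalities over polyhedra, a variant converges uniformly if and only if the problem is metrically regular. We also give an inexact version. For semialgebraic data in finite dimensions, we prove local convergence to a solution without any regularity assumption.

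**Key words:** proximal point algorithm, strong metric regularity, strong subregularity, saddle point, augmented Lagrangian, uniform convergence.

**AMS 2020 Subject Classification:** 49J53, 49J40, 65K15, 90C26.

## 1 Introduction

Let $T$ be a set-valued mapping on a real Hilbert space $X$. To solve the inclusion

$$y\in T(x),\tag{1.1}$$

the proximal point method uses the recursion

$$y\in\lambda(x_{n+1}-x_n)+T(x_{n+1}).\tag{1.2}$$

If $T$ is maximal monotone and (1.1) is solvable, it converges weakly for every $\lambda>0$ [17]. Aragón Artacho, Dontchev and Geoffroy [3] replaced monotonicity by metric regularity with a constant $\kappa$, and obtained a linearly convergent sequence when $\kappa\lambda<1/2$. Aragón Artacho and Geoffroy [4] proved that for $\kappa\lambda<1/4$ the region of attraction is uniform with respect to small $y$. They also pointed out that one step may be as difficult as the original problem.

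This difficulty cannot be avoided by tuning $\lambda$. Let $T=\partial f$, where $f$ is lower semicontinuous and $f+\frac\rho2\|\cdot\|^2$ is convex, and let $y=0$. For $\lambda>\rho$ each step is a strongly convex minimization, but then $f(x_n)$ decreases. So the method cannot converge to a critical point $\bar x$ from any point where $f<f(\bar x)$. At a saddle point, the results of [3, 4] must therefore use $\lambda\le\rho$, and their subproblems are again nonmonotone. Other extensions also take $\lambda$ small [16], keep a weak form of monotonicity [2, 9], or are designed for local minimizers [18].

We ask whether regularity alone suffices for a proximal method whose subproblems are easy. Fix any $\lambda>0$ with $\lambda\ge2\rho$, and consider

$$y\in\lambda(p_n-x_n)+\partial f(p_n),\qquad x_{n+1}=x_n+\tfrac{(-1)^n}{2}\,(p_n-x_n).\tag{1.3}$$

The iterate moves alternately toward its proximal point and away from it. We prove that if $\partial f$ is strongly metrically regular at $\bar x$ for $0$ with constant $\kappa$, then for all $x_0$ near $\bar x$ and all small $y$,

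$$\|x_n-x(y)\|\le2(1+\kappa\lambda)\Big(1-\frac1{15(1+\kappa\lambda)^2}\Big)^{n/2}\|x_0-x(y)\|,\tag{1.4}$$

where $x(y)$ is the solution near $\bar x$. The point $\bar x$ may be a saddle of any index, finite or infinite. Conversely, uniform linear convergence of (1.3) forces strong regularity.

The same argument applies to augmented Lagrangians, and it allows a known skew-symmetric linear term. It yields explicit methods for nonlinear programs and for affine variational inequalities over polyhedra. In both cases uniform linear convergence is equivalent to metric regularity. It also gives a global result. If $\nabla F$ is $L$-Lipschitz on $X$ and $\|x-x'\|\le\kappa\|\nabla F(x)-\nabla F(x')\|$ everywhere, then $F$ has a critical point, and $O((\kappa L)^2\log(2/\varepsilon))$ gradient evaluations reduce the residual by a factor $\varepsilon$. Linear problems already require of order $\kappa L$ evaluations [15]. We do not determine the optimal exponent.

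Steps of opposite signs have been used before. Two such gradient steps form a difference quotient for the gradient of $\|\nabla F\|^2$. This direction was used by Li and Fukushima [14] for smooth symmetric systems, and the connection is noted in [11]. Descent on $\|\nabla F\|^2$ is analyzed in [1] under a Lipschitz Hessian. Shugart and Altschuler [20] use negative step sizes for convex–concave problems. In our setting $\nabla F$ is merely Lipschitz, as the gradient of a Moreau envelope generally is. The difference quotient then approximates no derivative, and even generalized Newton methods can cycle [12]. The new point is that the iteration, with a *fixed* step, exactly decreases a function of two consecutive iterates. This function is related to the regularized gap and D-gap functions [10, 21].

Section 2 introduces the class of mappings and the general iteration. Section 3 characterizes uniform convergence. Section 4 treats inexact steps, strong subregularity and semialgebraic data, and ends with counterexamples.

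## 2 Background material

We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $\operatorname{gph}T$ for the graph of $T$.

**Definition 2.1.** *Let $0\in T(\bar x)$ and $\kappa>0$. At $\bar x$ for $0$, and with constant $\kappa$, the mapping $T$ is*

*(a) metrically regular if $d(x,T^{-1}(y))\le\kappa\,d(y,T(x))$ for all $(x,y)$ near $(\bar x,0)$;*

*(b) strongly metrically regular if, near $(0,\bar x)$, the graph of $T^{-1}$ coincides with that of a $\kappa$-Lipschitz function defined on a neighborhood of $0$;*

*(c) strongly subregular if $\|x-\bar x\|\le\kappa\|v\|$ for all $(x,v)\in\operatorname{gph}T$ near $(\bar x,0)$.*

Metric regularity is equivalent to the Aubin property of $T^{-1}$; see [7]. Thus all three notions are Lipschitz properties of $T^{-1}$ near $(0,\bar x)$. We need the following result of Dontchev and Rockafellar [6].

**Theorem 2.2.** *Let $\phi:\mathbb R^N\to\mathbb R^N$ be continuously differentiable and let $C$ be a convex polyhedron, with normal cone mapping $N_C$. Then $\phi+N_C$ is metrically regular at $\bar x$ for $0$ if and only if it is strongly metrically regular there.*

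Next we describe the structure on which the method relies.

**Definition 2.3.** *Let $D$ be a closed ball or the whole space $X$. A split map is a function $R=\nabla F+K$ on $D$, where $\nabla F$ is Lipschitz with constant $L>0$ and $K$ is linear, with $K^*=-K$ and $\|K\|\le L$. Its transpose is $R^\top=\nabla F-K$.*

*We call $R$ a model of $T$ at $\bar x$ if $\bar x\in\operatorname{int}D$, $R(\bar x)=0$, and there is a bounded linear operator $B$ such that $(w,v)\mapsto(w-Bv,v)$ maps $\operatorname{gph}R$ onto a neighborhood of $(\bar x,0)$ in $\operatorname{gph}T$.*

For a model, $R(w)=y$ implies $y\in T(w-By)$, and locally $R^{-1}=T^{-1}+B$. Hence each property in Definition 2.1 holds for $T$ if and only if it holds for $R$. In (b) and (c), a constant $\kappa$ for $T$ gives the constant $\kappa+\|B\|$ for $R$.

**Example 2.4 (subdifferentials).** Let $f$ be proper, lower semicontinuous and $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. For $\lambda>0$ with $\lambda\ge2\rho$, put

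$$F(w)=\min_p\Big\{f(p)+\tfrac\lambda2\|p-w\|^2\Big\}.$$

Then $\nabla F(w)=v$ if and only if $v\in\partial f(w-v/\lambda)$. Two points of $\operatorname{gph}\partial f$ satisfy $\langle v-v',p-p'\rangle\ge-\rho\|p-p'\|^2$. For $w=p+v/\lambda$ and $w'=p'+v'/\lambda$ this gives

$$\|w-w'\|^2\ge(1-2\rho/\lambda)\|p-p'\|^2+\lambda^{-2}\|v-v'\|^2 .$$

So $R=\nabla F$ is a model of $\partial f$ at every critical point, with $D=X$, $L=\lambda$, $K=0$ and $B=I/\lambda$.

In finite dimensions, the envelope with large $\lambda$ also gives a local model when $f$ is prox-bounded, and is prox-regular and subdifferentially continuous at $\bar x$ for $0$ [19, Proposition 13.37].

**Example 2.5 (Karush–Kuhn–Tucker systems).** Let $h:X\to\mathbb R$ and $c:X\to U$ have locally Lipschitz derivatives, where $U$ is a Hilbert space. Let $\psi$ be proper, lower semicontinuous and convex on $U$, and let $K_0$ be a bounded skew-adjoint operator on $X$. Define

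$$T(x,u)=\big(\nabla h(x)+K_0x+\nabla c(x)^*u,\ \ c(x)-\partial\psi^*(u)\big).$$

For $K_0=0$ this is the KKT mapping of the problem of minimizing $h+\psi\circ c$. For any $r>0$, consider the augmented Lagrangian

$$F(x,u)=h(x)+\min_z\Big\{\psi(z)+\langle u,c(x)-z\rangle+\tfrac r2\|c(x)-z\|^2\Big\}.$$

The minimizer $z$ is characterized by $u^+:=u+r(c(x)-z)\in\partial\psi(z)$, and

$$\nabla F(x,u)=\big(\nabla h(x)+\nabla c(x)^*u^+,\ c(x)-z\big).$$

This gradient is locally Lipschitz. With $K(x,u)=(K_0x,0)$ and $R=\nabla F+K$, we have $R(x,u)=(a,b)$ if and only if $(a,b)\in T(x,u+rb)$. Thus $R$ is a model of $T$ at each of its zeros, with $B(a,b)=(0,-rb)$.

Given a split map, we put

$$\tau=\frac1{2L},\qquad \sigma_n=(-1)^{n+1},\qquad \omega=\frac{\sqrt5}2 .$$

Since $L$ may be any upper bound, arbitrarily small steps are allowed. The *alternating method* is

$$w_{n+1}=w_n+\sigma_n\tau s_n,\qquad s_n=\nabla F(w_n)+Kw_{n+1}-y+e_n,\tag{2.1}$$

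where $e_n$ is an error. The method is *exact* if all $e_n$ vanish. The second equation can be written as

$$(I-\sigma_n\tau K)s_n=R(w_n)-y+e_n.\tag{2.2}$$

The operators $I\pm\tau K$ are invertible because $\|\tau K\|\le1/2$. By skew-adjointness,

$$\|u\|\le\|(I\pm\tau K)u\|\le\omega\|u\|\quad\text{for all }u.\tag{2.3}$$

When $K=0$, the exact method takes gradient steps of alternating signs. In Example 2.4 it becomes (1.3) under the substitution $w_n=x_n+y/\lambda$, for which $s_n=\lambda(x_n-p_n)$.

## 3 Uniform convergence of the alternating method

Along a sequence satisfying (2.1), define $d_n=s_{n+1}-s_n$ and

$$V_n=\sigma_n\Big[F(w_{n+1})-F(w_n)+\langle Kw_{n+1}-y,\,w_{n+1}-w_n\rangle\Big]-\frac\tau2\|s_n\|^2 .$$

Observe that

$$w_{n+2}-w_n=-\sigma_n\tau d_n.\tag{3.1}$$

All our results rest on the next lemma, which uses no regularity.

**Lemma 3.1.** *If $w_n,w_{n+1}\in D$, then*

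$$\Big|V_n-\frac\tau2\|s_n\|^2\Big|\le\frac\tau4\|s_n\|^2+\tau\|e_n\|\|s_n\|,\tag{3.2}$$

$$(I+\sigma_n\tau K)d_n=R^\top(w_{n+1})-R^\top(w_n)+e_{n+1}-e_n.\tag{3.3}$$

*If also $w_{n+2}\in D$, then*

$$V_{n+1}\le V_n-\frac\tau4\|d_n\|^2+\tau\|e_n\|\|d_n\|.\tag{3.4}$$

*Proof.* Since $\nabla F$ is $L$-Lipschitz and $\nabla F(w_n)+Kw_{n+1}-y=s_n-e_n$, every $z\in D$ satisfies

$$\big|F(z)-F(w_n)+\langle Kw_{n+1}-y,z-w_n\rangle-\langle s_n-e_n,z-w_n\rangle\big|\le\frac{\|z-w_n\|^2}{4\tau}.\tag{3.5}$$

Taking $z=w_{n+1}$ gives (3.2).

Next, subtract two consecutive equ(2.1) to get

$$d_n=\nabla F(w_{n+1})-\nabla F(w_n)+K(w_{n+2}-w_{n+1})+e_{n+1}-e_n.$$

By (3.1), $w_{n+2}-w_{n+1}=-(w_{n+1}-w_n)-\sigma_n\tau d_n$. This proves (3.3).

Because $K$ is skew-adjoint, $Kw_{n+2}$ may be replaced by $Kw_{n+1}$ in the formula for $V_{n+1}$. Because $\sigma_{n+1}=-\sigma_n$, the value $F(w_{n+1})$ cancels in the difference:

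$$V_{n+1}-V_n=-\sigma_n\Big[F(w_{n+2})-F(w_n)+\langle Kw_{n+1}-y,w_{n+2}-w_n\rangle\Big]-\tau\langle s_n,d_n\rangle-\frac\tau2\|d_n\|^2 .$$

By (3.5) with $z=w_{n+2}$ and by (3.1), the first term on the right is at most $\tau\langle s_n-e_n,d_n\rangle+\frac\tau4\|d_n\|^2$. This gives (3.4). □

**Remark 1.** For $y=0$, consider the function

$$\Psi(a,b)=F(b)-F(a)+\langle Ka,b\rangle-\frac1{2\tau}\|b-a\|^2,\tag{3.6}$$

which is strongly concave in each variable separately. Then $V_n$ equals $\Psi(w_n,w_{n+1})$ if $\sigma_n=1$, and $\Psi(w_{n+1},w_n)$ if $\sigma_n=-1$. We have

$$\nabla_a\Psi=-\nabla F(a)-Kb+\frac{b-a}\tau,\qquad\nabla_b\Psi=\nabla F(b)+Ka-\frac{b-a}\tau .$$

In the exact method, the partial gradient in the variable occupied by $w_n$ vanishes. The other partial gradient equals $\sigma_n(I+\sigma_n\tau K)d_n$. So the *old* point maximizes $\Psi$ given the new one: the method is alternating maximization of $\Psi$, run backward in time.

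For the rest of this section the method is exact. Since $R^\top$ is $2L$-Lipschitz, Lemma 3.1 and (2.3) give

$$\frac\tau4\|s_n\|^2\le V_n\le\frac{3\tau}4\|s_n\|^2,\qquad\|d_n\|\le\|s_n\|,\qquad V_{n+1}\le V_n-\frac\tau4\|d_n\|^2.\tag{3.7}$$

The following lemma adapts the standard length estimate for descent methods; compare [5].

**Lemma 3.2.** *Let $O\subset D$ and $0<\nu\le\infty$. Let $\varphi:[0,\nu)\to[0,\infty)$ be continuous and concave, with $\varphi(0)=0$ and with a positive derivative on $(0,\nu)$. Assume that*

$$\varphi'(V_n)\|d_n\|\ge1\quad\text{whenever } w_n,w_{n+1}\in O\text{ and }0<V_n<\nu.$$

*Suppose that $\tau\|s_0\|^2<\nu$ and that $\mathbb B_r(w_0)\subset O$, where $r=3\tau\|s_0\|+4\varphi(\tau\|s_0\|^2)$. Then the iterates remain in $\mathbb B_r(w_0)$ and converge to a point $w^*$ with $R(w^*)=y$. Moreover $\|w_n-w^*\|\le4\varphi(V_n)$.*

*In particular, let $\gamma\in(0,1]$ and suppose that $\|d_n\|\ge\gamma\|s_n\|$ whenever $w_n,w_{n+1}\in O$. If $O$ contains the ball with center $w_0$ and radius $11\tau\|s_0\|/\gamma$, then the iterates converge in that ball to a solution $w^*$, and*

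$$\|s_n\|\le\sqrt3\,(1-\gamma^2/3)^{n/2}\|s_0\|,\qquad\|w_n-w^*\|\le8\tau\|s_n\|/\gamma.\tag{3.8}$$

*Proof.* The points $w_0$ and $w_1$ lie in $\mathbb B_r(w_0)$. Suppose that $w_0,\dots,w_{n+1}$ do. By (3.7),

$$0\le V_n\le\dots\le V_0\le\tau\|s_0\|^2\qquad\text{and}\qquad\|s_n\|\le\sqrt3\|s_0\|.$$

For $j<n$ with $V_j>0$, concavity gives

$$\varphi(V_j)-\varphi(V_{j+1})\ge\varphi'(V_j)\,\frac\tau4\|d_j\|^2\ge\frac\tau4\|d_j\|=\frac14\|w_{j+2}-w_j\|.\tag{3.9}$$

The inequality between the outer terms also holds if $V_j=0$, because then $s_j=d_j=0$. Summing over the indices with the same parity as $n$, we obtain $\|w_n-w_0\|\le\tau\|s_0\|+4\varphi(V_0)$. Also,

$$\|w_{n+2}-w_n\|=\tau\|d_n\|\le\sqrt3\,\tau\|s_0\|.$$

Hence $w_{n+2}\in\mathbb B_r(w_0)$, which completes the induction.

By (3.9), $\sum\|d_n\|<\infty$, and the even and odd subsequences converge. If $V_n$ decreased to a limit $V_\infty>0$, we would have $\|d_n\|\ge1/\varphi'(V_\infty)$ for all $n$, which is impossible. Thus $s_n\to0$. The two subsequences therefore have a common limit $w^*$, and $R(w^*)=y$ by (2.2). Summing (3.9) over $j=n,n+2,\dots$ gives $\|w_n-w^*\|\le4\varphi(V_n)$.

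For the last assertion take $\nu=\infty$ and $\varphi(V)=2\sqrt{\tau V}/\gamma$. The hypothesis holds because $V_n\le\tau\|s_n\|^2$, and $r\le11\tau\|s_0\|/\gamma$. By (3.7), $V_{n+1}\le(1-\gamma^2/3)V_n$, and (3.8) follows. □

The first theorem does not assume that a solution exists.

**Theorem 3.3.** *Let $R$ be a split map. Let $O\subset D$ be a ball of positive radius or the whole space, and suppose that*

$$\|w-w'\|\le k\,\|R^\top(w)-R^\top(w')\|\quad\text{for all }w,w'\in O.\tag{3.10}$$

*Let $w_0$ and $y$ be such that $O$ contains the ball with center $w_0$ and radius $13k\|R(w_0)-y\|$. Then the exact iterates stay in $O$ and converge to a point $w^*$ with $R(w^*)=y$. With $q=\big(1-1/(15k^2L^2)\big)^{1/2}$, we have*

$$\|R(w_n)-y\|\le2q^n\|R(w_0)-y\|,\qquad\|w_n-w^*\|\le9k\|R(w_n)-y\|.\tag{3.11}$$

*Proof.* We may assume $X\ne\{0\}$. Since $R^\top$ is $2L$-Lipschitz, (3.10) implies $\tau\le k$. If $w_n,w_{n+1}\in O$, then (3.10), (3.3) and (2.3) give

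$$\tau\|s_n\|=\|w_{n+1}-w_n\|\le k\omega\|d_n\|.$$

So Lemma 3.2 applies with $\gamma=\tau/(\omega k)=1/(\sqrt5\,kL)$. By (2.2) and (2.3),

$$\|s_n\|\le\|R(w_n)-y\|\le\omega\|s_n\|.$$

The assertions follow because $11\omega<13$, $\sqrt3\,\omega<2$ and $8\omega<9$. □

Let $R$ be a model at $\bar x$. We say that the method *converges uniformly at $\bar x$* if there are $a,b,C>0$ and $q\in(0,1)$ with the following property. For all $w_0\in\mathbb B_a(\bar x)$ and $y\in\mathbb B_b(0)$, the exact iterates stay in $D$ and

$$\|R(w_n)-y\|\le Cq^n\|R(w_0)-y\|\quad\text{for all }n.$$

The steps then decay geometrically, so the iterates converge linearly to a solution. Here is the main result.

**Theorem 3.4.** *Let $R$ be a model of $T$ at $\bar x$. The following are equivalent:*

*(i) inequality (3.10) holds for some $k$ on a neighborhood of $\bar x$;*

*(ii) the alternating method converges uniformly at $\bar x$.*

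*These conditions imply that $T$ is metrically regular at $\bar x$ for $0$. If $K=0$, they hold if and only if $T$ is strongly metrically regular at $\bar x$ for $0$.*

*Proof.* Assume (i). The residual $\|R(w_0)-y\|$ tends to zero as $(w_0,y)\to(\bar x,0)$. Hence Theorem 3.3 applies to all $(w_0,y)$ near $(\bar x,0)$, which proves (ii). For such pairs, (3.11) with $n=0$ gives

$$d(w_0,R^{-1}(y))\le9k\|R(w_0)-y\|.$$

Thus $R$, and therefore $T$, is metrically regular.

Assume (ii), and fix $m$ with $\omega Cq^m\le1/2$. Given $w,w'$ near $\bar x$, we choose the perturbation so that these two points become consecutive iterates. Put

$$w_0=w,\qquad s_0=\frac{w-w'}\tau,\qquad y=\nabla F(w)+Kw'-s_0 .$$

Since $R(\bar x)=0$, we have $y\in\mathbb B_b(0)$ when $w$ and $w'$ are close enough to $\bar x$. The exact method then has first direction $s_0$, and $w_1=w'$. By (3.3),

$$\|d_0\|\le\|R^\top(w')-R^\top(w)\|.$$

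For every $n$,

$$d_n+d_{n+1}=\nabla F(w_{n+2})-\nabla F(w_n)+K(w_{n+3}-w_{n+1}).$$

By (3.1), the right side has norm at most $\frac12\|d_n\|+\frac12\|d_{n+1}\|$. Hence $\|d_{n+1}\|\le3\|d_n\|$, and so $\|s_m-s_0\|\le3^m\|d_0\|$. On the other hand, (ii) gives $\|s_m\|\le\frac12\|s_0\|$. Therefore

$$\|w-w'\|=\tau\|s_0\|\le2\tau3^m\|R^\top(w)-R^\top(w')\|,$$

which is (i).

Finally let $K=0$, so that $R^\top=R$. If $R$ is strongly regular, then (i) follows from the continuity of $R$. Conversely, under (i) the map $R$ is locally injective and metrically regular, and hence strongly regular. □

**Corollary 3.5.** *Let $f$ be proper, lower semicontinuous and $\rho$-weakly convex on a Hilbert space, and let $\lambda>0$ satisfy $\lambda\ge2\rho$.*

*(a) Method (1.3) converges uniformly at a critical point $\bar x$ if and only if $\partial f$ is strongly metrically regular at $\bar x$ for $0$. If the constant is $\kappa$, then (1.4) holds for all $(x_0,y)$ near $(\bar x,0)$.*

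*(b) Suppose that $\|x-x'\|\le\kappa\|v-v'\|$ for all $(x,v),(x',v')\in\operatorname{gph}\partial f$. Then $\partial f$ is surjective, and (1.4) holds for all $x_0,y\in X$.*

*Proof.* Use the model of Example 2.4. The equivalence in (a) is Theorem 3.4. Inequality (3.10) holds with $k=\kappa+1/\lambda$, locally in case (a) and globally in case (b). Thus $kL=1+\kappa\lambda$, and Theorem 3.3 gives a solution $w^*$ with

$$\|w_n-w^*\|\le k\|R(w_n)-y\|\le2kLq^n\|w_0-w^*\|.$$

This is (1.4). □

**Remark 2.** Part (b) is a nonlinear version of the fact that a self-adjoint operator which is bounded below is invertible. For general mappings in infinite dimensions the conclusion fails, as the unilateral shift shows. The bound on gradient evaluations in the introduction is Theorem 3.3 with $R=\nabla F$ and $O=X$. Explicitly, $\lceil30(\kappa L)^2\log(2/\varepsilon)\rceil$ steps suffice.

By Example 2.5, Theorem 3.4 also characterizes strong regularity of KKT systems. In polyhedral problems, metric regularity is the exact condition.

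**Corollary 3.6.** *In each of the following finite-dimensional problems, the alternating method applied to the model of Example 2.5 converges uniformly at a solution if and only if the indicated mapping is metrically regular there:*

*(a) the KKT mapping of a nonlinear program with $C^2$ data and finitely many equality and inequality constraints, for any penalty parameter $r>0$;*

*(b) the mapping $A(x)=Mx+m+N_C(x)$, where $M$ is any square matrix and $C$ is a convex polyhedron, with $r=1$.*

*Proof.* (a) Here $K=0$ and $\psi$ is the indicator of a polyhedral cone. After changing the sign of its second component, the KKT mapping has the form in Theorem 2.2. Apply that theorem and Theorem 3.4.

(b) Take $h(x)=\frac12\langle Mx,x\rangle+\langle m,x\rangle$, $K_0=\frac12(M-M^*)$ and $c(x)=x$, and let $\psi$ be the indicator of $C$. With $z=P_C(x+u)$, the projection of $x+u$ onto $C$, the model is

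$$R(x,u)=(Mx+m+u+x-z,\ x-z).$$

A zero $\bar x$ of $A$ corresponds to the zero $\bar w=(\bar x,-M\bar x-m)$ of $R$. Moreover,

$$R(x,u)=(a,b)\iff x-b\in A^{-1}(a-Mb)\ \text{ and }\ u=a-b-Mx-m.$$

Hence $R$ is metrically regular, or strongly regular, at $\bar w$ exactly when $A$ is so at $\bar x$. Necessity now follows from Theorem 3.4.

For sufficiency, put $A'(x)=M^*x+m+(M-M^*)\bar x+N_C(x)$. Its model $R'$ vanishes at $\bar w$ and differs from $R^\top$ by a constant. Its transpose differs from $R$ by a constant.

If $A$ is metrically regular, then $R$ is strongly regular by Theorem 2.2. So $R'$ satisfies condition (i) of Theorem 3.4, and $A'$ is metrically regular. By Theorem 2.2 again, $R'$ is strongly regular. Thus $R$ satisfies condition (i). □

Part (a) requires neither a second-order sufficient condition nor strict complementarity. Each step uses only the values and first derivatives of the data.

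## 4 An inexact version and weaker regularity assumptions

We first show that the method tolerates relative errors that do not tend to zero.

**Theorem 4.1.** *Let $R$ be a model at $\bar x$ satisfying (3.10) on a ball $O$ centered at $\bar x$. There are $a,b>0$ with the following property. For $w_0\in\mathbb B_a(\bar x)$ and $y\in\mathbb B_b(0)$, every sequence generated by (2.1) with*

$$\|e_n\|\le\frac{\|s_n\|}{45kL}\tag{4.1}$$

*stays in $O$ and converges linearly to a solution of $R(w)=y$. Moreover,*

$$\|s_n\|\le2q^n\|s_0\|,\qquad q=\big(1-1/(34k^2L^2)\big)^{1/2}.$$

*If (3.10) holds with $O=D=X$, the conclusion holds for all $w_0$ and $y$.*

*Proof.* Let $\gamma=1/(\sqrt5\,kL)\le1$, so that $\|e_n\|\le\frac\gamma{20}\|s_n\|$. Then

$$\|e_{n+1}-e_n\|\le\frac\gamma{20}\big(2\|s_n\|+\|d_n\|\big).$$

If $w_n,w_{n+1}\in O$, then (3.3), (3.10) and (3.2) yield

$$\frac45\gamma\|s_n\|\le\|d_n\|\le2\|s_n\|,\qquad\frac\tau5\|s_n\|^2\le V_n\le\frac{4\tau}5\|s_n\|^2 .$$

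In particular $\|e_n\|\le\|d_n\|/16$. If also $w_{n+2}\in O$, then (3.4) gives

$$V_{n+1}\le V_n-\frac{3\tau}{16}\|d_n\|^2\le\Big(1-\frac3{20}\gamma^2\Big)V_n\le q^2V_n .$$

Consequently, if $w_0,\dots,w_{n+1}\in O$, then $\|s_j\|\le2q^j\|s_0\|$ for $j\le n$, and

$$\|w_{n+2}-w_0\|\le\|w_n-w_0\|+\tau\|d_n\|\le\Big(\frac2{1-q}+4\Big)\tau\|s_0\|.$$

By (2.2), $\|s_0\|\le2\|R(w_0)-y\|$. So for small $a$ and $b$, induction keeps all iterates in $O$. The steps decay geometrically, and (2.2) shows that the limit is a solution. □

**Remark 3.** For (1.3), condition (4.1) follows from an error criterion of the type used in [4]:

$$y+\tilde e_n\in\lambda(p_n-x_n)+\partial f(p_n),\qquad\|\tilde e_n\|\le\frac{\lambda\|p_n-x_n\|}{90(1+\kappa\lambda)}.$$

Indeed, the subproblem is strongly convex with modulus at least $\lambda/2$, so $\|e_n\|\le2\|\tilde e_n\|$.

Suppose further that $f=h+\psi$, where $\nabla h$ is $\rho$-Lipschitz and $\psi$ is convex, and take $\lambda=2\rho>0$. The exact proximal point is the fixed point of the $\frac12$-contraction

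$$p\mapsto\operatorname{prox}_{\psi/\lambda}\big(x_n-(\nabla h(p)-y)/\lambda\big).$$

Starting from $x_n$, $\lceil\log_2(90(1+2\kappa\rho))\rceil$ iterations of this map ensure (4.1). So the cost of each subproblem is logarithmic in the condition number.

Next we drop uniformity in $y$ and weaken the regularity assumption. Recall that $R$ is *semidifferentiable* at its zero $\bar x$ if $R(\bar x+u)=H(u)+o(\|u\|)$ for a positively homogeneous map $H$.

**Theorem 4.2.** *Let $R$ be a model of $T$ at $\bar x$ which is semidifferentiable at $\bar x$. Let $T$ be strongly subregular at $\bar x$ for $0$ with constant $\kappa$, and put $k=\kappa+\|B\|$. Then, for $y=0$ and every $w_0$ near $\bar x$, the exact iterates converge linearly to $\bar x$, and*

$$\|R(w_n)\|\le2\Big(1-\frac1{1200k^2L^2}\Big)^{n/2}\|R(w_0)\|.$$

*Proof.* After a translation and the addition of an affine function to $F$, we may assume that $\bar x=0$, $F(0)=0$ and $\nabla F(0)=0$. The map $\nabla F$ is semidifferentiable at $0$. Integrating it along rays gives

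$$2F(w)=\langle\nabla F(w),w\rangle+o(\|w\|^2).$$

The remaining terms of the function $\Psi$ in (3.6) are quadratic forms. Hence

$$2\Psi(a,b)=\langle\nabla\Psi(a,b),(a,b)\rangle+o(\|a\|^2+\|b\|^2).$$

By Remark 1, this means that

$$2V_n=\sigma_n\big\langle(I+\sigma_n\tau K)d_n,\,w_{n+1}\big\rangle+o(\|w_n\|^2+\|w_{n+1}\|^2).\tag{4.2}$$

Near $0$ we have $\|w\|\le k\|R(w)\|$, which also implies $\tau\le k$. Therefore $\|w_n\|\le\omega k\|s_n\|$ and $\|w_{n+1}\|\le(\omega+1)k\|s_n\|$.

Choose a ball $O$ around $0$ so small that, for $w_n,w_{n+1}\in O$, the remainder in (4.2) is at most $\frac\tau4\|s_n\|^2$ in absolute value. Since $2V_n\ge\frac\tau2\|s_n\|^2$, we obtain

$$\frac\tau4\|s_n\|^2\le\omega(\omega+1)k\,\|d_n\|\|s_n\|.$$

As $\omega(\omega+1)<5/2$, it follows that $\|d_n\|\ge\gamma\|s_n\|$ with $\gamma=\tau/(10k)$. Lemma 3.2 applies when $w_0$ is close to $0$, and $0$ is the only zero of $R$ in $O$. □

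For semialgebraic data, convergence needs no regularity at all. In Examples 2.4 and 2.5, the function $F$ is semialgebraic whenever the data are.

**Theorem 4.3.** *Let $X=\mathbb R^N$, and let $R=\nabla F+K$ be a model of $T$ at $\bar x$. Assume that $F$ is semialgebraic or, more generally, definable in an o-minimal structure. Let $y=0$.*

*For every $\alpha>0$ there is $a>0$ such that the exact iterates starting in $\mathbb B_a(\bar x)$ stay in $\mathbb B_\alpha(\bar x)$ and converge to a zero of $T$. If $T$ is metrically regular or strongly subregular at $\bar x$ for $0$, then for small $a$ they converge linearly to $\bar x$.*

*Proof.* The function $\Psi$ is definable and continuously differentiable near $(\bar x,\bar x)$, where it vanishes. By the Kurdyka–Łojasiewicz inequality [5, 13], there are $\nu$ and $\varphi$ as in Lemma 3.2 such that

$$\varphi'(\Psi)\,\|\nabla\Psi\|\ge1$$

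at all points near $(\bar x,\bar x)$ where $0<\Psi<\nu$. By Remark 1, $\|\nabla\Psi\|\le2\|d_n\|$ at the point where $\Psi=V_n$ is evaluated. So Lemma 3.2 applies with $2\varphi$ on a small ball around $\bar x$. Its radius $r$ tends to zero as $w_0\to\bar x$. This proves the first assertion.

For each $u$, the function $t\mapsto R(\bar x+tu)/t$ is bounded and definable for small $t>0$, so it has a limit as $t\downarrow0$. Since $R$ is Lipschitz and the dimension is finite, $R$ is semidifferentiable at $\bar x$. By Theorem 4.2, it remains to show that metric regularity implies strong subregularity.

By the fiber dimension and uniform finiteness theorems [8], there is an integer $m$ such that $R^{-1}(v)$ has at most $m$ points for a dense set of $v\in\mathbb R^N$. If $R$ had $m+1$ zeros sufficiently close to $\bar x$, metric regularity would give every small $v$ at least $m+1$ preimages. Hence $\bar x$ is an isolated zero. For $w$ near $\bar x$ we conclude that

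$$\|w-\bar x\|=d(w,R^{-1}(0))\le k\|R(w)\|$$

for some $k$. □

We finish with three examples showing that the hypotheses cannot simply be removed.

First, metric regularity does not imply uniform convergence, even for a semialgebraic gradient. In polar coordinates on $\mathbb R^2$, let $F=r^2\cos3\theta$; for examples of this kind see [12]. The gradient is Lipschitz and satisfies $\|\nabla F\|\ge2r$. Away from the origin,

$$\det\nabla^2F=-14\cos^23\theta-9\sin^23\theta\le-9.$$

Thus $\nabla F$ is a covering of the punctured plane whose derivative has a uniformly bounded inverse. Lifting segments and passing to the limit shows that it is metrically regular at $0$ for $0$. But $\nabla F(-w)=\nabla F(w)$, so it is not strongly regular. The method converges linearly for $y=0$ by Theorem 4.3, and it does not converge uniformly, by Theorem 3.4.

Second, semidifferentiability cannot be dropped from Theorem 4.2. Let $R:\mathbb R\to\mathbb R$ be the odd continuous function that equals $4^{-j}$ on $[4^{-j},2\cdot4^{-j}]$ for each integer $j$ and is affine on the intervals in between. Then $R$ is a gradient with Lipschitz constant $3/2$, and $|R(w)|\ge|w|/2$. Nevertheless, for $y=0$ the iterates starting at $w_0=2\cdot4^{-j}$ form a cycle of length two.

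Third, some structure or some information on the adjoint is necessary. Let $S$ be the shift $Su_j=u_{j+1}$ on $\ell^2(\mathbb Z)$, where $(u_j)$ is the standard basis, and put $T(x)=Sx-u_0$. This mapping is strongly regular with constant $1$. The closed span $E$ of the vectors $u_j$ with $j\ge0$ is invariant under $T$, and under the proximal steps (1.2) with $y=0$ and $\lambda>1$. On $E$ we have $\|T(x)\|\ge1$. So no method that starts at $0$ and forms linear combinations of such evaluations can reduce the residual. The alternating method solves this problem because it also uses the skew part $K=\frac12(S-S^*)$.
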